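# A SHARP THRESHOLD FOR THE STRONG CONVERGENCE OF AN SSLE-TYPE MINIMAX ALGORITHM WITH A FIXED METRIC

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential systems of linear equations (SSLE) algorithm of Jian, Ma and Zhang for inequality constrained minimax problems is strongly convergent under a second-order sufficiency hypothesis. In this paper, we determine how far this hypothesis can be replaced by a Łojasiewicz inequality with exponent $\theta\in[\frac12,1)$, keeping their smoothness, linear independence and boundedness assumptions. The answer depends on the parameter $\xi$ that damps the search direction. If the metric is fixed, or if strict complementarity holds, the iterates converge whenever $\xi>2\theta-1$. Whenever $\xi\le 2\theta-1$, we construct a convex problem on which they do not converge, although the metric is the identity and strict complementarity holds. Hence, with a fixed metric and under the same assumptions, strong convergence holds for all analytic problems if and only if $\xi\ge1$. For every smaller $\xi$ it fails on a convex polynomial program, from an open set of initial points. With a suitably chosen variable metric and without strict complementarity, it fails for every $\xi$ on a convex quadratic program.

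*Mathematics subject classification:* 90C30, 90C47, 65K05.

*Key words:* Minimax problems, SSLE-type algorithm, Strong convergence, Łojasiewicz exponent, Convex polynomial counterexample.

## 1. Introduction

Worst-case design requirements lead to the minimization of the largest of several smooth functions [1]. In this work, we consider the problem

$$\min\ F(x):=\max_{i\in I}f_i(x)\qquad \text{s.t.}\quad f_i(x)\le0,\quad i\in J, \tag{1.1}$$

where $I\neq\emptyset$ and $J$ are disjoint finite sets and $f_i:\mathbb R^n\to\mathbb R$.

SSLE (or QP-free) methods, such as that of Panier, Tits and Herskovits [2], obtain their directions from a few linear systems. Ma and Jian [3] combined this approach with the quasi-strongly sub-feasible directions of [4], which allow an infeasible start. Jian, Ma and Zhang [5] then gave such an algorithm for (1.1). Under linear independence and boundedness assumptions, they proved that its accumulation points are stationary. They also proved *strong convergence*, that is, convergence of the whole sequence, under upper-level strict complementarity and strong second-order sufficiency. These last conditions exclude nonisolated solutions.

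For many other methods, second-order conditions have turned out to be unnecessary. Absil, Mahony and Andrews [6] and Attouch, Bolte and Svaiter [7] derived the convergence of descent methods from the Łojasiewicz inequality. Bolte and Pauwels [8] did the same for several SQP-type methods with semi-algebraic or analytic data. Every Łojasiewicz exponent is allowed in these results. In the other direction, the iterates of steepest descent with exact line search [9] and of the Frank–Wolfe method [10] may fail to converge on smooth convex problems. The functions in these counterexamples are not polynomials: they interpolate infinitely many prescribed level sets.

One would therefore expect the algorithm of [5] to be strongly convergent for analytic data, and certainly for convex polynomial data. We show that this depends on one parameter. The algorithm scales its direction by $\rho_k^\xi$, where $\rho_k$ is an optimality measure. The theory in [5] allows every $\xi>0$, and the experiments there use $\xi=0.01$. Under the assumptions recalled in Section 2, our results are as follows:

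- Let the problem have Łojasiewicz exponent $\theta$ at an accumulation point, and let $\xi>2\theta-1$. If the metric $H_k$ is eventually constant, or if strict complementarity holds at that point, then the iterates converge (Theorem 3.1).
- If $\xi\le2\theta-1$, then convergence fails on a convex problem with exponent $\theta$, even with the identity metric and strict complementarity. This holds for all values of the other parameters and for an open set of initial points (Theorem 4.1).
- With a fixed metric, strong convergence for all analytic problems is equivalent to $\xi\ge1$. For each $\xi<1$ there is a convex polynomial counterexample (Corollary 4.1).
- If the fixed metric and strict complementarity are both given up, then no value of $\xi$ suffices, even for a convex quadratic program (Theorem 4.2).

The threshold arises because the working set is selected with the *previous* value $\rho_{k-1}$. A step that overlooks a nearly active constraint has a large optimality measure, so the next step reacts to constraints that are far from active. The resulting displacements along the solution set need not be summable, and the framework of [6–8] does not apply directly. We do use its telescoping argument. We also use a function whose gradient is tangent to all active faces. Such functions were studied by Drusvyatskiy and Larsson [11], and we construct the version with a Lipschitz gradient that is needed here.

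Section 2 recalls the algorithm. Convergence above the threshold is proved in Section 3, and the counterexamples are constructed in Section 4. Section 5 concludes the paper.

## 2. Description of Algorithm

Let $X$ be the feasible set of (1.1), and let $\varphi(x):=\max\{0,\ f_i(x),\ i\in J\}$. Define the slacks

$$s_i(x):=\begin{cases}F(x)-f_i(x),& i\in I;\\ -f_i(x),& i\in J,\ f_i(x)\le0;\\ \varphi(x)-f_i(x),& i\in J,\ f_i(x)>0,\end{cases}$$

and put $L(x):=\{i:s_i(x)=0\}$ and $l_x:=\min(L(x)\cap I)$. Let $\bar g_i(x):=\nabla f_i(x)-\nabla f_{l_x}(x)$ for $i\in I$, and $\bar g_i(x):=\nabla f_i(x)$ for $i\in J$. At an iterate $x^k$ we write $s_i^k$, $\varphi_k$ and $l_k$. The identity matrix is denoted by $\mathrm{Id}$.

**Assumption 2.1.** All $f_i$ are of class $C^2$. For every $x\in\mathbb R^n$, the vectors $\bar g_i(x)$, $i\in L(x)\setminus\{l_x\}$, are linearly independent.

For $x\in X$, define

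$$R(x):=\min\Big\{\Big\|\sum_{i\in L(x)}\lambda_i\nabla f_i(x)\Big\|:\ \lambda\ge0,\ \sum_{i\in L(x)\cap I}\lambda_i=1\Big\}.$$

The point $x$ is *stationary* if $R(x)=0$. Its multiplier $\lambda$ is then unique by Assumption 2.1, and *strict complementarity* means that $\lambda_i>0$ for all $i\in L(x)$.

**Algorithm 2.1** (Jian, Ma and Zhang [5]). The parameters are $\alpha,\beta\in(0,1)$, $\sigma\in(0,\frac12)$ and $\varepsilon_0,\xi,r>0$. The data are $x^0\in\mathbb R^n$ and symmetric positive definite matrices $H_k$.

**Step 1 (Working set).** Let $\delta_0=\varepsilon_0$ and $\delta_k=\min\{\varepsilon_k,\rho_{k-1}\}$ for $k\ge1$. Put

$$W_k=\{i:s_i^k\le\delta_k\},\quad L_k=W_k\setminus\{l_k\},\quad A_k=(\bar g_i(x^k),\ i\in L_k),\quad V_k=\begin{pmatrix}H_k&A_k\\A_k^T&-\bar F_k\end{pmatrix}.$$

If $\det(A_k^TA_k)\ge\varepsilon_k$, take $\bar F_k=0$ and $\varepsilon_{k+1}=\varepsilon_k$. Otherwise take $\bar F_k=\mathrm{diag}(s_i^k,\ i\in L_k)$ and $\varepsilon_{k+1}=\varepsilon_k/2$. As usual, an empty determinant equals 1.

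**Step 2 (First system).** Solve $V_k(d^{k0};\lambda^k_{L_k})=(-\nabla f_{l_k}(x^k);0)$. Put $\lambda^k_{l_k}=1-\sum_{i\in L_k\cap I}\lambda_i^k$, and $\lambda_i^k=0$ for $i\notin W_k$. Compute

$$\omega_k=\sum_{i\in L_k}\max\{-\lambda_i^k,\lambda_i^ks_i^k\},\qquad \bar\omega_k=\max\{-\lambda^k_{l_k},0\},$$

$$\rho_k=\frac{|\nabla f_{l_k}(x^k)^Td^{k0}|+\omega_k+\bar\omega_k^2+\varphi_k}{1+|\sum_{i\in L_k}\lambda_i^k|}.$$

Stop if $\rho_k=0$.

**Step 3 (Second system).** For $i\in L_k$, let $\bar\mu_i^k=-1$ if $\lambda_i^k<0$, and $\bar\mu_i^k=s_i^k$ otherwise. Put

$$\mu_i^k=\begin{cases}\rho_k^\xi(\bar\mu_i^k-\rho_k+\bar\omega_k)-r\varphi_k,&i\in L_k\cap I;\\ \rho_k^\xi(\bar\mu_i^k-\rho_k)-r\varphi_k,&i\in L_k\cap J.\end{cases}$$

Solve $V_k(d^{k1};\lambda^{k1})=(0;\mu^k)$, and set $d^k=(1-\sigma)\rho_k^\xi d^{k0}+\sigma d^{k1}$.

**Step 4 (Line search).** If $x^k\notin X$ and $x^k+d^k\in X$, take $t_k=1$. Otherwise let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that $x^k+td^k$ satisfies at least as many constraints as $x^k$, and

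$$F(x^k+td^k)\le F(x^k)+\sigma t\Big(-\alpha\rho_k^{1+\xi}+\varphi_k\big(\rho_k^\xi+r\textstyle\sum_{i\in L_k}\lambda_i^k\big)\Big), \tag{2.1}$$

$$\varphi(x^k+td^k)\le\max\{0,\ \varphi_k-\alpha\sigma t(\rho_k^{1+\xi}+r\varphi_k)\}. \tag{2.2}$$

Set $x^{k+1}=x^k+t_kd^k$, increase $k$, and return to Step 1.

**Assumption 2.2.** The sequences $\{x^k\}$ and $\{H_k\}$ are infinite and bounded. There is $a>0$ such that, for large $k$, we have $d^TH_kd\ge a\|d\|^2$ whenever $\bar g_i(x^k)^Td=0$ for all $i\in L(x^k)\setminus\{l_k\}$.

The following facts are contained in Lemmas 2.2 and 3.1–3.3, inequality (3.1) and Theorem 3.1 of [5].

**Lemma 2.1.** *Suppose that Assumption 2.1 holds.*

(i) *If $\varphi_k=0$ and $\bar F_k=0$, then $\nabla f_i(x^k)^Td^k\le\sigma\rho_k^\xi(s_i^k-\rho_k)$ for all $i\in W_k$.*

(ii) *Under Assumption 2.2, the sequences $V_k^{-1}$, $d^{k0}$, $\lambda^k$ and $\rho_k$ are bounded. For large $k$, the number $\varepsilon_k$ is a positive constant, $\bar F_k=0$, and $a\|d^{k0}\|^2\le|\nabla f_{l_k}(x^k)^Td^{k0}|$.*

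(iii) *Under Assumption 2.2, $\|x^{k+1}-x^k\|\to0$ and every accumulation point is stationary.*

Below, $c$ and $C$ denote positive constants, independent of $k$, which may change from line to line. Part (ii) and Steps 2–3 give, for large $k$,

$$\|d^{k0}\|^2+\omega_k+\bar\omega_k^2\le C\rho_k,\qquad \|d^{k1}\|+\|\lambda^{k1}\|\le C\|\mu^k\|,\qquad \|\mu^k\|+\|d^k\|\le C(\rho_k^\xi+\varphi_k). \tag{2.3}$$

## 3. Convergence Analysis

Throughout this section, Assumptions 2.1 and 2.2 hold, $x^*$ is an accumulation point of $\{x^k\}$, and $q:=\xi/(1+\xi)$.

**Definition 3.1.** Problem (1.1) has *Łojasiewicz exponent* $\theta\in[\frac12,1)$ at $x^*$ if

$$\max\{F(x)-F(x^*),0\}^\theta\le CR(x)\quad\text{for all }x\in X\text{ near }x^*. \tag{3.1}$$

Under Assumption 2.1, $R(x)$ is the least norm of a subgradient of $F$ plus the indicator function of $X$, so this is the usual notion. By [12, Theorem 3.1], a subanalytic function that has a closed domain and is continuous on it satisfies such an inequality at each critical point, with some exponent below 1. Thus (3.1) holds for some $\theta$ whenever all $f_i$ are real analytic.

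We shall use the concavity inequality

$$(A-B)A^{-\kappa}\le\frac{A^{1-\kappa}-B^{1-\kappa}}{1-\kappa},\qquad A\ge B>0,\quad 0<\kappa<1. \tag{3.2}$$

A sequence that never becomes feasible needs no further assumption.

**Lemma 3.1.** *If $\varphi_k>0$ for all $k$, then $\sum_k\|x^{k+1}-x^k\|<\infty$.*

*Proof.* Young's inequality gives $\rho_k^\xi\varphi_k^{1-q}\le\rho_k^{1+\xi}+\varphi_k$. Since $\varphi_k$ is bounded, (2.3), (2.2) and (3.2) yield

$$\|x^{k+1}-x^k\|\le C\varphi_k^{q-1}t_k(\rho_k^{1+\xi}+\varphi_k)\le C\varphi_k^{q-1}(\varphi_k-\varphi_{k+1})\le C(\varphi_k^q-\varphi_{k+1}^q)$$

for large $k$. The right-hand side telescopes. □

From now on, suppose that some iterate is feasible. Then all later iterates are feasible by (2.2). For large $k$, put

$$E_k:=F(x^k)-F(x^*),\qquad \Delta_k:=E_k-E_{k+1},\qquad h_k:=t_k\rho_k^\xi.$$

By (2.1) and (2.3), $E_k$ decreases strictly to zero, and

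$$h_k\rho_k\le C\Delta_k,\qquad \|x^{k+1}-x^k\|\le Ch_k. \tag{3.3}$$

**Lemma 3.2.** *For all large $k$, the following hold.*

(i) $t_k\ge c\min\{\rho_k,\delta_k\}$.

(ii) *If (3.1) holds and $x^k$ is close enough to $x^*$, then $\rho_k\ge cE_k^{2\theta}$.*

*Proof.* (i) Let $b_i=F(x^k)$ for $i\in I$ and $b_i=0$ for $i\in J$. For $t\in(0,1]$, Taylor's formula, Lemma 2.1(i) and (2.3) give

$$f_i(x^k+td^k)-b_i\le\begin{cases}-(1-\sigma t\rho_k^\xi)s_i^k-t\rho_k^\xi(\sigma\rho_k-Ct),&i\in W_k;\\ -\delta_k+Ct,&i\notin W_k.\end{cases}$$

Both bounds are at most $-\alpha\sigma t\rho_k^{1+\xi}$ if $t\le c\min\{\rho_k,\delta_k\}$ with $c$ small. Every such $t$ passes the line search.

(ii) The first system gives $\sum_i\lambda_i^k\nabla f_i(x^k)=-H_kd^{k0}$, and the negative parts of the $\lambda_i^k$ sum to at most $\omega_k+\bar\omega_k$. Let $\bar\lambda$ be the positive part of $\lambda^k$, divided by its sum over $I$. This sum is at least 1, so (2.3) implies

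$$\Big\|\sum_i\bar\lambda_i\nabla f_i(x^k)\Big\|\le C\rho_k^{1/2},\qquad \sum_i\bar\lambda_is_i^k\le C\rho_k.$$

Hence there is a constant $C_1>0$ such that, for all $x\in X$ with $\|x-x^k\|\le1$,

$$F(x)\ge\sum_i\bar\lambda_if_i(x)\ge F(x^k)-C_1\rho_k-C_1\|x-x^k\|^2.$$

Let $\tilde x$ minimize $F(x)+2C_1\|x-x^k\|^2$ over these $x$. Comparison with $x=x^k$ shows that

$$\|\tilde x-x^k\|^2\le\rho_k,\qquad F(x^k)\le F(\tilde x)+2C_1\rho_k.$$

If $\rho_k<1$, the first-order conditions at $\tilde x$ give $R(\tilde x)\le4C_1\rho_k^{1/2}$. When $\rho_k$ and $\|x^k-x^*\|$ are below a small fixed constant, (3.1) applies at $\tilde x$, and

$$E_k\le C\rho_k^{1/(2\theta)}+2C_1\rho_k\le C\rho_k^{1/(2\theta)}.$$

When $\rho_k$ is above that constant, the claim follows from the boundedness of $E_k$. □

The threshold appears in the next lemma.

**Lemma 3.3.** *Suppose that (3.1) holds and $\xi>2\theta-1$. Put $e_k:=h_k(\rho_k^{1/2}+h_k+\delta_k)$. Then $x^*$ has an open neighborhood $U$ such that $\sum_{k:\,x^k\in U}e_k<\infty$.*

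*Proof.* Let $\kappa:=\max\{\theta,\ 2\theta/(1+\xi)\}<1$. By Lemma 2.1(iii), we can choose $U$ so that Lemma 3.2(ii) applies at $k-2$, $k-1$ and $k$ whenever $k$ is large and $x^k\in U$. Consider such a $k$.

Since $\xi-1\ge-1/(1+\xi)$ and $\rho_k$ is bounded, (3.3) gives

$$h_k(\rho_k^{1/2}+h_k)\le C\Delta_k(\rho_k^{-1/2}+\rho_k^{\xi-1})\le C\Delta_kE_k^{-\kappa}.$$

For the remaining term, Lemma 3.2 shows that

$$t_{k-1}\ge c\min\{\rho_{k-1},\rho_{k-2},\varepsilon_{k-1}\}\ge cE_{k-1}^{2\theta}.$$

Therefore $\delta_k^{1+\xi}\le\rho_{k-1}^{1+\xi}\le C\Delta_{k-1}E_{k-1}^{-2\theta}$. Also $h_k\le(t_k\rho_k^{1+\xi})^q\le C\Delta_k^q$, because $t_k\le1$. It follows that

$$h_k\delta_k\le C\Delta_k^q\Delta_{k-1}^{1-q}E_{k-1}^{-2\theta/(1+\xi)}\le C(E_{k-1}-E_{k+1})E_{k-1}^{-\kappa}.$$

By (3.2), $e_k\le C(E_{k-1}^{1-\kappa}-E_{k+1}^{1-\kappa})$, and these bounds are summable. □

Without strict complementarity, $e_k$ need not bound the step length, because an arbitrarily small negative multiplier gives $\bar\mu_i^k=-1$. We therefore construct a function that is almost unaffected by such steps. For $W\subseteq I\cup J$, let $N_W(x)$ be the span of the vectors $\nabla f_i(x)-\nabla f_j(x)$, $i,j\in W\cap I$, and $\nabla f_i(x)$, $i\in W\cap J$.

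**Lemma 3.4.** *Let $\bar x\in X$, let $H$ be symmetric positive definite, and put $\mathcal W:=\{W\subseteq L(\bar x):W\cap I\ne\emptyset\}$. There is a function $\Psi:\mathbb R^n\to\mathbb R$ with Lipschitz gradient such that, for all $x\in X$ near $\bar x$,*

(i) $\Psi(x)=\|x-\bar x\|^2$ *if* $L(x)=L(\bar x)$;

(ii) $|\nabla\Psi(x)^TH^{-1}v|\le C\|v\|\max_{i\in W}s_i(x)$ *for all $W\in\mathcal W$ and $v\in N_W(x)$.*

*Proof.* We start from the quadratic function in (i) and correct it without changing its values on the set in (i). After the substitution $x\mapsto H^{1/2}x$, we may assume that $H=\mathrm{Id}$.

By Assumption 2.1, the functions $f_i-f_{l_{\bar x}}$, $i\in (L(\bar x)\cap I)\setminus\{l_{\bar x}\}$, and $f_i$, $i\in L(\bar x)\cap J$, are part of a $C^2$ coordinate system at $\bar x$. Let $Q$ be a small closed coordinate cube centered at $\bar x$, on which all indices outside $L(\bar x)$ remain inactive. The sets

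$$Z_W:=\{x\in Q\cap X:\ s_i(x)=0,\ i\in W\},\qquad W\in\mathcal W,$$

are nonempty polyhedra in these coordinates. By Hoffman's bound [13], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Thus

$$\mathrm{dist}(x,Z_W)\le C\max_{i\in W}s_i(x),\qquad x\in Q\cap X. \tag{3.4}$$

The orthogonal projector $P_W(x)$ onto $N_W(x)$ is Lipschitz on $Q$. In view of (3.4), it suffices to arrange that

$$P_W\nabla\Psi=0\quad\text{on }Z_W,\qquad W\in\mathcal W. \tag{3.5}$$

We proceed by downward induction on $p=|L(\bar x)|,\dots,1$. Suppose that (3.5) holds for $|W|>p$. For $|W|=p$, the field $n_W:=P_W\nabla\Psi$ is Lipschitz. It vanishes on $Z_{W'}$ for every $W'\supsetneq W$, since $N_W\subseteq N_{W'}$.

Let $x\in Z_W$ and $x'\in Z_{W'}$, where $|W|=|W'|=p$. If $W\ne W'$, then (3.4) shows that both points are within $C\|x-x'\|$ of $Z_{W\cup W'}$. Consequently

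$$\|n_W(x)\|+\|n_{W'}(x')\|\le C\|x-x'\|.$$

If $W=W'$, then $n_W(x)$ is a combination, with bounded coefficients, of gradients of $C^2$ functions that vanish at both $x$ and $x'$. Taylor's formula then gives $|n_W(x)^T(x'-x)|\le C\|x-x'\|^2$.

Hence the fields $n_W$ define a single field $\mathbf n$ on the compact set $Z:=\bigcup_{|W|=p}Z_W$, and

$$\|\mathbf n(x)-\mathbf n(x')\|\le C\|x-x'\|,\qquad |\mathbf n(x)^T(x'-x)|\le C\|x-x'\|^2,\qquad x,x'\in Z.$$

Under these two conditions, Whitney's extension theorem [14, Chapter VI, Theorem 4] provides a function $\Phi$ on $\mathbb R^n$ with Lipschitz gradient such that $\Phi=0$ and $\nabla\Phi=\mathbf n$ on $Z$. Replacing $\Psi$ by $\Psi-\Phi$ gives (3.5) for $|W|=p$. The gradient is unchanged on each $Z_W$ with $|W|>p$, and the values are unchanged on $Z_{L(\bar x)}$. This completes the induction. □

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold, that (1.1) has Łojasiewicz exponent $\theta$ at an accumulation point $x^*$, and that $\xi>2\theta-1$. Then $x^k\to x^*$ in each of the following cases:*

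(a) *strict complementarity holds at $x^*$;*

(b) *$H_k=H$ for all large $k$.*

*Proof.* By Lemma 3.1, we may assume that the iterates become feasible. Let $U$ be given by Lemma 3.3.

**Case (a).** We claim that $\lambda_i^k>0$ for all $i\in W_k$, provided that $k$ is large and $\|x^k-x^*\|$, $\rho_k$ and $\delta_k$ are small enough. Otherwise there is a subsequence along which these three quantities tend to zero, $W_k\equiv W$, and $\lambda^k\to\lambda$ with $\lambda_i\le0$ for some $i\in W$. Then $W\subseteq L(x^*)$, and (2.3) shows that $\lambda$ is the multiplier of $x^*$. This contradicts strict complementarity.

When the claim applies, $\bar\omega_k=0$ and $|\mu_i^k|\le\rho_k^\xi(\delta_k+\rho_k)$, so (2.3) gives

$$\|x^{k+1}-x^k\|\le Ce_k.$$

When $\rho_k+\delta_k$ is bounded away from zero, the same inequality follows from (3.3). Thus, after shrinking $U$, the steps starting in $U$ have finite total length. Since $x^*$ is an accumulation point, the sequence eventually stays in $U$ and converges to $x^*$.

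**Case (b).** Among the accumulation points in $U$, choose $\bar x$ with $|L(\bar x)|$ minimal, and take $\Psi$ from Lemma 3.4. Let $B\subset U$ be a closed ball centered at $\bar x$. Take it so small that Lemma 3.4 applies on $B\cap X$, and that $s_i\ge c$ on $B\cap X$ for $i\notin L(\bar x)$. By minimality, every accumulation point $x\in B$ satisfies $L(x)=L(\bar x)$.

Let $k$ be large and $x^k\in B$. Since $d^{k1}=-H^{-1}A_k\lambda^{k1}$, we have

$$|\Psi(x^{k+1})-\Psi(x^k)|\le Ch_k\rho_k^{1/2}+t_k|\nabla\Psi(x^k)^TH^{-1}A_k\lambda^{k1}|+Ch_k^2.$$

If $W_k\subseteq L(\bar x)$, the middle term is at most $Ch_k\delta_k$ by Lemma 3.4(ii) and (2.3). Otherwise $\delta_k\ge c$, and this bound follows from (2.3) alone. Hence, by Lemma 3.3,

$$\sum_{k:\,x^k\in B}|\Psi(x^{k+1})-\Psi(x^k)|<\infty. \tag{3.6}$$

Suppose that $x^k\not\to\bar x$. We may then take $B$ so small that the sequence leaves it infinitely often. Let $x^{k_j}\to\bar x$, and let $k_j'$ be the first index after $k_j$ with $x^{k_j'}\notin B$. By Lemma 2.1(iii), a subsequence of $x^{k_j'}$ converges to a point $x'$ on the boundary of $B$. Now (3.6) gives $\Psi(x')=\Psi(\bar x)=0$, whereas Lemma 3.4(i) gives $\Psi(x')>0$. This contradiction shows that $x^k\to\bar x$, and so $\bar x=x^*$. □

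## 4. Counterexamples

In this section, the parameters of Algorithm 2.1 are fixed, and $\bar\varepsilon:=\min\{\varepsilon_0,\frac12\}$. All examples have a single objective function and feasible iterates.

We first make the algorithm simulate a switching system in which each slack either grows at unit speed or decays exponentially. Oscillations in related systems are familiar from the work of Glass and Pasternack [15].

**Definition 4.1.** Let $w:\mathbb R^N\to\mathbb R^N$ be continuous and let $\nu\ge0$. A vector $v$ is *$\nu$-admissible* at $s\in\mathbb R^N$ if, for each $j$,

$$\text{either}\quad v_j=1\ \text{ and }\ w_j(s)\ge-\nu,\qquad\text{or}\quad v_j=-s_j\ \text{ and }\ w_j(s)\le\nu.$$

A compact set $T\subset(0,\bar\varepsilon)^N$ with nonempty interior is a *trap* for $w$ if

(i) $w(s)\ne0$ for all $s\in T$;

(ii) $T=\{s\in\mathcal O: B_i(s)\le0\text{ for all }i\}$, for an open set $\mathcal O$ and finitely many $B_i\in C^1(\mathcal O)$;

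(iii) $\nabla B_i(s)^Tv<0$ whenever $s\in T$, $B_i(s)=0$ and $v$ is $0$-admissible at $s$.

Let $g:\mathbb R^N\times\mathbb R\to\mathbb R^N$ be a polynomial map that is even in its last variable, and write

$$g(y,z)=-S(y)+z^2\mathbf c(y)+O(z^4).$$

We call $g$ an *oscillator* if $\partial g/\partial y$ is nonsingular everywhere, $S$ is a diffeomorphism of $\mathbb R^N$, and the field $w$ defined by

$$w(S(y)):=[S'(y)S'(y)^T]^{-1}\mathbf c(y)$$

has a trap.

**Lemma 4.1.** *Let $g$ be an oscillator, let $p>2$, and suppose that $\xi\le1-2/p$. There are $K,\eta>0$ such that the problem*

$$\min\ Ku+\eta|z|^p\qquad\text{s.t.}\quad -Ku\le0,\quad g_j(y,z)\le0,\ \ j=1,\dots,N, \tag{4.1}$$

*has the following properties. It satisfies Assumption 2.1. From every point of a nonempty open set, Algorithm 2.1 with $H_k\equiv\mathrm{Id}$ generates a bounded sequence that does not converge. Each accumulation point is a global minimizer with strict complementarity and Łojasiewicz exponent $1-1/p$.*

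*Proof.* All $N+1$ constraint gradients are linearly independent everywhere, so Assumption 2.1 holds. Give the constraint $-Ku\le0$ the index 0. For $x=(u,y,z)$ with $z>0$, write

$$a=Ku,\qquad b=\eta z^p,\qquad b'=pb/z,$$

so that $F=a+b$ and $\nabla F=(K,0,b')$.

**Step A. Choice of constants.** Let $T$ be a trap. For small $\nu>0$, all $s\in T$ satisfy $\min_js_j\ge2\nu$ and $\|w(s)\|_\infty\ge2\nu$. Moreover,

$$s+\tau(v+e)\in T\quad\text{if } s\in T,\ \ 0<\tau\le\nu,\ \ \|e\|\le\nu\ \text{ and } v\text{ is }\nu\text{-admissible at }s. \tag{4.2}$$

Indeed, suppose that (4.2) fails along a sequence $\nu\to0$. Passing to a subsequence, we may assume that $s$ and $v$ converge and that the same inequality $B_i\le0$ is violated. In the limit, $B_i(s)=0$ and $v$ is $0$-admissible. The mean value theorem gives $\nabla B_i(s)^Tv\ge0$, contrary to Definition 4.1.

Fix such a $\nu$. Choose $K$ with $K^2\ge\varepsilon_0$ and $K^2\det(S'S'^T)>\varepsilon_0$ on $S^{-1}(T)$. Since $\xi<1$, we can choose $\eta$ with $8p^2\eta^{1-\xi}\le\sigma\nu^{2+2\xi}$. The hypothesis on $\xi$ says that $2p-2\ge p(1+\xi)$, and therefore

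$$b'^2\le\frac\sigma8(\nu^2b)^{1+\xi},\qquad 0<z\le1. \tag{4.3}$$

Consider the open set of initial points with $S(y^0)\in\operatorname{int}T$, $z_0>0$, $0<a_0<\nu^2b_0$ and $F(x^0)$ sufficiently small. Since $F$ decreases, $a$ and $z$ stay small. In Step B, $o(1)$ denotes a quantity that tends to zero with $F(x^0)$, uniformly in $k$.

**Step B. A cycle of three iterations.** We prove by induction that, for every $k$ divisible by 3,

$$\delta_k\ge\bar\varepsilon,\qquad S(y^k)\in T,\qquad z_k>0,\qquad 0\le a_k\le\nu^2b_k. \tag{4.4}$$

This holds for $k=0$. Every nonempty set $L_k$ occurring below passes the determinant test, by the choice of $K$. An empty one halves $\varepsilon_k$ only when $\varepsilon_k>1$. Thus $\varepsilon_k\ge\bar\varepsilon$ throughout.

**B1. Iteration $k$.** By (4.4), all constraints belong to $L_k$. Here

$$A_k^TA_k=\mathrm{diag}\big(K^2,\ S'S'^T+O(z_k^2)\big),\qquad \lambda^k_{L_k}=-(A_k^TA_k)^{-1}A_k^T\nabla F(x^k).$$

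With $s=S(y^k)$, it follows that

$$\lambda_0^k=1,\qquad \lambda_j^k=-2pb_k\,(w_j(s)+o(1)),\quad j=1,\dots,N. \tag{4.5}$$

The vector $-d^{k0}$ is the projection of $(0,0,b_k')$ onto $\ker A_k^T$, so $\|d^{k0}\|\le b_k'$. Some $j\ge1$ has $|\lambda_j^k|\ge2p\nu b_k$, and its slack is at least $\nu$. The denominator of $\rho_k$ is at most 3. Hence

$$\nu^2b_k\le\rho_k\le Cb_k.$$

Put $\tau_k:=\sigma\rho_k^\xi$. Since $d^{k1}=A_k(A_k^TA_k)^{-1}\mu^k$ and $\partial g/\partial z=O(z)$, the components of $d^k$ satisfy $d_y^k=O(\tau_k)$ and $d_z^k=O(\tau_kz_k)$.

Let $v_j=1$ if $\lambda_j^k<0$, and $v_j=-s_j$ otherwise. By (4.5), $v$ is $\nu$-admissible at $s$, and $\sigma\mu_j^k=-\tau_k(v_j+o(1))$ for $j\ge1$. From $A_k^Td^k=\sigma\mu^k$, the unit step gives

$$S(y^{k+1})=s+\tau_k(v+o(1)),\qquad a_{k+1}=(1-\tau_k)a_k+\tau_k\rho_k,\qquad z_{k+1}=z_k(1+O(\tau_k)). \tag{4.6}$$

By (4.2), $S(y^{k+1})\in T$, so this point is feasible. By Lemma 2.1(i), the change in $F$ is at most

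$$-\tau_k\rho_k+O(\tau_k^2b_k)\le-\alpha\tau_k\rho_k.$$

Thus the unit step is accepted. As $0\le a_k\le\rho_k$, we also have $\tau_k\rho_k\le a_{k+1}\le\rho_k$.

**B2. Iteration $k+1$.** Now $\delta_{k+1}=\rho_k$, so $L_{k+1}=\{0\}$. The multiplier equals 1, and $\rho_{k+1}=(b_{k+1}'^2+a_{k+1})/2$. Since $b_{k+1}\le2b_k$, inequality (4.3) gives

$$b_{k+1}'^2\le\tfrac12\tau_k\rho_k\le\tfrac12a_{k+1}.$$

Hence $\rho_{k+1}<a_{k+1}\le\rho_k$. The step leaves $y$ unchanged and multiplies $z$ by $1+O(\tau_k)$. It gives

$$a_{k+2}=a_{k+1}-\sigma t_{k+1}\rho_{k+1}^\xi(a_{k+1}-\rho_{k+1})\in(\rho_{k+1},a_{k+1}).$$

**B3. Iteration $k+2$.** Since $\delta_{k+2}\le\rho_{k+1}<a_{k+2}$, the set $L_{k+2}$ is empty. Thus

$$\rho_{k+2}=K^2+b_{k+2}'^2,\qquad d^{k+2}=-(1-\sigma)\rho_{k+2}^\xi\nabla F(x^{k+2}).$$

Constraint 0 holds exactly for the step sizes

$$t\le\bar t:=\frac{a_{k+2}}{(1-\sigma)\rho_{k+2}^\xi K^2}<1.$$

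For these $t$, the variable $y$ is unchanged and $z$ decreases by $O(\tau_kz_k)$, so the other constraints hold. The objective decreases by at least

$$t(1-\sigma)\rho_{k+2}^\xi K^2\ge\alpha\sigma t\rho_{k+2}^{1+\xi},$$

where we used $1-\sigma>\alpha\sigma$ and $b'_{k+2}=o(1)$. Therefore $\beta\bar t<t_{k+2}\le\bar t$, and

$$0\le a_{k+3}\le(1-\beta)a_{k+1}\le(1-\beta)(\nu^2+o(1))b_k\le\nu^2b_{k+3}.$$

Finally, $\rho_{k+2}\ge\varepsilon_0$ gives $\delta_{k+3}\ge\bar\varepsilon$. This proves (4.4) for $k+3$. In particular, the sequence is infinite and bounded.

**Step C. Nonconvergence.** Let $k$ run through the multiples of 3. Iteration $k$ decreases $F\ge0$ by at least $\alpha\sigma(\nu^2b_k)^{1+\xi}$, so $b_k\to0$. On the other hand, Step B shows that $b_{k+3}\ge(1-C\tau_k)b_k$, with $C\tau_k\le\frac12$. Hence $\sum\tau_k=\infty$.

Suppose that $S(y^k)\to s$, and choose $j$ with $|w_j(s)|\ge2\nu$. For large $k$, either always $v_j=1$, or always $v_j\le-2\nu$. By (4.6), $S_j(y^k)$ then moves in a fixed direction by at least $\nu\tau_k$ in each cycle. This contradicts $\sum\tau_k=\infty$.

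Every accumulation point has the form $(0,y,0)$ with $S(y)\in T$, and is a global minimizer. Only constraint 0 is active there, and its multiplier is 1. At nearby feasible points, $R(x)\ge K$ if $u>0$, and $R(x)=p\eta^{1/p}F(x)^{1-1/p}$ if $u=0$. This proves (3.1) with $\theta=1-1/p$. □

If convexity is not required, there is a small explicit oscillator.

**Example 4.1.** Let $N=2$, and identify $\mathbb R^2$ with $\mathbb C$. For small $\gamma>0$, put

$$\Lambda(t)=(1+\mathrm it)^2+\mathrm i\gamma,\qquad S(y)=\tfrac{\bar\varepsilon}2(1+\mathrm i)+y,\qquad g(y,z)=-S(y)+z^2\Lambda(|y|^2/\gamma^2)\,y.$$

Let $M(t)=|1-z^2\Lambda(t)|^2$. For $t\ge0$, we have $M(t)>0$ and $M'(t)=4z^2t+4z^4(t^3+t+\gamma)\ge0$. A computation in polar coordinates gives $\det(\partial g/\partial y)=M(t)+tM'(t)>0$, where $t=|y|^2/\gamma^2$.

Let $T$ be the image under $S$ of the annulus $\gamma^2\le|y|\le\bar\varepsilon/4$. On $T$ we have $w=\Lambda y\ne0$, and every $0$-admissible $v$ satisfies

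$$w^Tv\ge\tfrac{\bar\varepsilon}4\|w\|,\qquad \|v\|\le\sqrt2.$$

As $\gamma\to0$, the number $\Lambda/|\Lambda|$ tends to $1$ on the inner circle and to $-1$ on the outer circle. So, for small $\gamma$, we have $y^Tv>0$ on the former and $y^Tv<0$ on the latter. Thus $T$ is a trap, and (4.1) is a counterexample in four variables.

Convex constraints are harder to obtain. Convexity forces $\mathbf c(y)\ge0$, and $\mathbf c^Tw>0$ on a trap. Hence at least one slack grows at every moment. We overcome this by arranging many constraints in a ring, so that their slacks grow in turn.

Let $h:=2\pi/N$ and $\zeta:=e^{\mathrm i(\pi/2-2h)}$. For $s\in\mathbb R^N$, put $\hat s:=\sum_{j=1}^Ns_je^{\mathrm ijh}$. For $Y\in\mathbb C\setminus\{0\}$, let $\psi_j(Y)\in(-\pi,\pi]$ be the argument of $\zeta Ye^{-\mathrm ijh}$. Finally, let $\mathcal A:=\{Y:h/4\le|Y|\le16h\}$.

**Lemma 4.2.** *Let $N$ be sufficiently large, depending only on $\bar\varepsilon$. Suppose that $w$ is continuous and that, whenever $\hat s\in\mathcal A$,*

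$$w_j(s)>0\ \text{ if }|\psi_j(\hat s)|\le h/2,\qquad w_j(s)<0\ \text{ if }|\psi_j(\hat s)|\ge h. \tag{4.7}$$

*Then $w$ has a trap.*

*Proof.* Let $s\in(0,1)^N$ with $Y:=\hat s\in\mathcal A$, and let $v$ be $0$-admissible at $s$. A dot denotes the derivative in the direction $v$. At least one $j$ has $|\psi_j|\le h/2$, and at most two have $|\psi_j|<h$. Hence $w(s)\ne0$, and the set $\mathcal U:=\{j:v_j=1\}$ has one or two elements, each with $|\psi_j|<h$. We have

$$\frac{|Y|}{Y}\,\hat v=-|Y|+\sum_{j\in\mathcal U}(1+s_j)\big(\sin(2h+\psi_j)+\mathrm i\cos(2h+\psi_j)\big).$$

The real part is the derivative of $|Y|$. If $3h\le1$, it lies in $[h/2-|Y|,\ 12h-|Y|]$. So it is positive on the inner circle of $\mathcal A$ and negative on the outer circle.

The imaginary part lies in $[\frac12,4]$. It equals $|Y|\dot\psi$, where $\dot\psi$ is the common derivative of the angles $\psi_j$ modulo $2\pi$. Therefore

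$$\tfrac1{32}\le h\dot\psi\le16. \tag{4.8}$$

It remains to confine each $s_j$. On $[-\pi,\pi]$, define

$$m_+(\psi)=\min\{1,\max\{0,2-|\psi|/h\}\},\qquad m_-(\psi)=\max\{0,1-2|\psi|/h\}.$$

Their mean values are $3/N$ and $1/(2N)$. Let $\chi_\pm$ be the $2\pi$-periodic $C^1$ functions with

$$\chi_\pm(0)=0,\qquad \chi_+'=m_+-\frac3N,\qquad \chi_-'=m_--\frac1{2N}.$$

Then $|\chi_\pm|\le3h$, so both of the functions

$$B_j^+(s):=s_j-64h\,\chi_+(\psi_j),\qquad B_j^-(s):=s_j-\tfrac h{32}\,\chi_-(\psi_j)$$

equal $s_j+O(N^{-2})$. Put

$$T:=\Big\{s:\ \hat s\in\mathcal A,\quad B_j^+(s)\le\frac{\bar\varepsilon}2,\quad B_j^-(s)\ge\frac1{4096N}\ \text{ for all }j\Big\}.$$

For large $N$, this is a compact subset of $(0,\bar\varepsilon)^N$. The point with $s_j=\bar\varepsilon/4+(2h/N)\cos jh$ has $\hat s=h$ and lies in its interior. We check the remaining boundary conditions by (4.8), for large $N$.

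*Case 1: $B_j^+(s)=\bar\varepsilon/2$.* If $j\in\mathcal U$, then $m_+(\psi_j)=1$ and $\dot B_j^+\le1-2(1-3/N)<0$. Otherwise $\dot B_j^+\le-s_j+3072/N<0$.

*Case 2: $B_j^-(s)=1/(4096N)$.* If $j\in\mathcal U$, then $\dot B_j^-\ge1-\frac12>0$. Otherwise $m_-(\psi_j)=0$ and $\dot B_j^-\ge-s_j+1/(2048N)>0$.

Thus $T$ is a trap, with $\mathcal O=\{s:\hat s\ne0\}$. □

**Lemma 4.3.** *For $N$ as in Lemma 4.2, there is an oscillator whose components are convex polynomials on $\mathbb R^{N+1}$.*

*Proof.* **Step A. A polynomial with the required signs.** Let $\mathbf 1$ be the vector of ones. For $Y\in\mathbb C$, write $\zeta Y=\sum_j\pi_j(Y)e^{\mathrm ijh}$ as a nonnegative combination of two adjacent $N$-th roots of unity. The coefficients are unique and continuous in $Y$. The map $P^0$ with components $P_j^0=\pi_j-\frac1N\sum_i\pi_i$ satisfies

$$\mathbf 1^TP^0(Y)=0,\qquad \widehat{P^0(Y)}=\zeta Y. \tag{4.9}$$

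It has the signs prescribed in (4.7) on $\mathcal A$. Indeed, $\pi_j\ge\frac12\sum_i\pi_i>0$ if $|\psi_j|\le h/2$, and $\pi_j=0$ if $|\psi_j|\ge h$.

By (4.9), $P^0$ is the sum of a real-linear map and a continuous map into the subspace $\{v:\mathbf 1^Tv=0,\ \hat v=0\}$. Approximate the latter uniformly on $\mathcal A$ by a polynomial in $(\operatorname{Re}Y,\operatorname{Im}Y)$ with values in the same subspace. The sign conditions are strict inequalities on compact sets. We thus obtain a polynomial map $P$ that has these signs on $\mathcal A$ and satisfies (4.9) for all $Y$.

**Step B. Convexity.** Choose an integer $n_0$ with $2n_0\ge\deg P+2$, and put

$$G(Y,z):=M(1+|Y|^2+z^2)^{n_0}.$$

The Hessian of $G$ is at least $2Mn_0(1+|Y|^2+z^2)^{n_0-1}\mathrm{Id}$. The Hessian of $z^2P_j(Y)$ has norm at most $C(1+|Y|^2+z^2)^{n_0-1}$. We can therefore fix $M$ so that all the functions $G+z^2P_j$ are convex.

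Let $\Pi=\mathbf 1\mathbf 1^T/N$ and $D=\mathrm{Id}-\Pi+\Gamma\Pi$, where $\Gamma\ge1$ is chosen below. Define

$$g(y,z):=-Dy+G(\hat y,z)\mathbf 1+z^2P(\hat y).$$

Its components are convex polynomials, even in $z$.

**Step C. The oscillator conditions.** Since $\hat{\mathbf 1}=0$, identity (4.9) gives $\widehat{g(y,z)}=(z^2\zeta-1)\hat y$. Suppose that $(\partial g/\partial y)v=0$. As $\zeta$ is not real, we get $\hat v=0$. Then $(\partial g/\partial y)v=-Dv$, so $v=0$. Thus $\partial g/\partial y$ is nonsingular everywhere.

The map $S(y)=Dy-G(\hat y,0)\mathbf 1$ satisfies $\widehat{S(y)}=\hat y$ and has the polynomial inverse

$$S^{-1}(s)=(\mathrm{Id}-\Pi)s+\Gamma^{-1}\big(\Pi s+G(\hat s,0)\mathbf 1\big).$$

Hence $[S'S'^T]^{-1}=\mathrm{Id}-\Pi+O(1/\Gamma)$, uniformly for $\hat s\in\mathcal A$. Moreover,

$$\mathbf c(y)=P(\hat y)+Mn_0(1+|\hat y|^2)^{n_0-1}\mathbf 1.$$

It follows that $w(s)=P(\hat s)+O(1/\Gamma)$, uniformly for $\hat s\in\mathcal A$. For large $\Gamma$, condition (4.7) holds, and Lemma 4.2 provides a trap. □

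**Theorem 4.1.** *Fix any parameters of Algorithm 2.1 and any $\theta<1$ with $\xi\le2\theta-1$. There is a problem (1.1) with convex functions, satisfying Assumption 2.1, with the following property. From every point of a nonempty open set, the algorithm with $H_k\equiv\mathrm{Id}$ generates a bounded sequence that does not converge. All its accumulation points are global minimizers with strict complementarity and Łojasiewicz exponent $\theta$. If $1/(1-\theta)$ is an even integer, all the functions are polynomials.*

*Proof.* Put $p=1/(1-\theta)$. Then $p>2$ and $\xi\le1-2/p$. Apply Lemma 4.1 to the oscillator of Lemma 4.3. □

**Corollary 4.1.** *For any fixed parameters of Algorithm 2.1, the following are equivalent:*

(i) $\xi\ge1$;

(ii) *on every problem with real analytic functions satisfying Assumption 2.1, every bounded infinite sequence generated with a constant matrix $H_k$ converges;*

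(iii) *the same holds on every problem with convex polynomial functions satisfying Assumption 2.1, with $H_k\equiv\mathrm{Id}$.*

*Proof.* An analytic problem has some exponent $\theta<1$ at each stationary point, so Theorem 3.1(b) shows that (i) implies (ii). Clearly (ii) implies (iii). If $\xi<1$, choose an even integer $p\ge2/(1-\xi)$. Theorem 4.1 with $\theta=1-1/p$ shows that (iii) fails. □

**Remark 4.1.** For $\xi\le\frac12$, which includes the value used in [5], one can take $p=4$. The dimension in Theorem 4.1 depends only on $\varepsilon_0$, but it is large with our constants.

**Remark 4.2.** The choice $\xi\ge1$ has a cost. For the unconstrained problem $\min z^2/2$, with $H_k\equiv1$ and small $z_0>0$, the algorithm gives $z_{k+1}=z_k-(1-\sigma)z_k^{1+2\xi}$. Then $z_{k+1}^{-2\xi}-z_k^{-2\xi}\to2\xi(1-\sigma)$, so the objective error has exact order $k^{-1/\xi}$. Thus every $\xi$ allowed by Corollary 4.1 gives an error of order at least $1/k$ on this strongly convex problem.

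Finally, we show that alternatives (a) and (b) of Theorem 3.1 cannot both be omitted.

**Theorem 4.2.** *Fix any parameters of Algorithm 2.1, and let $K\ge\sqrt{\varepsilon_0}$. The problem*

$$\min\ z^2/2\qquad\text{s.t.}\quad -Ku_1\le0,\quad -Ku_2\le0,\qquad x=(u_1,u_2,y,z)\in\mathbb R^4,$$

*satisfies Assumption 2.1 and has Łojasiewicz exponent $\frac12$ at every solution. There are a feasible $x^0$ and bounded, uniformly positive definite matrices $H_k$ for which $\{x^k\}$ is bounded and does not converge.*

*Proof.* The constraint gradients are independent and $R(x)=|z|$, which proves the first claim. Define scalar sequences by

$$\rho_k=\frac{2z_k^2}{1+z_k^2},\qquad \pi_k=\rho_k^\xi(1+\sigma\rho_k),\qquad \tau_k=\sigma\rho_k^\xi(1+\rho_k),\qquad z_{k+1}=(1-\pi_k)z_k.$$

Take $z_0>0$ so small that $\rho_0<\varepsilon_0$ and $\pi_0\le1-2\alpha\sigma$. Then $z_k$ decreases to zero, so $\sum\pi_k=\sum\tau_k=\infty$ and $\tau_k\to0$. The numbers $\delta_0=\varepsilon_0$ and $\delta_k=\rho_{k-1}$ decrease strictly. Choose signs $\epsilon_k=\pm1$ so that the partial sums of $\sum\epsilon_k\tau_k$ stay bounded and cross $[0,1]$ infinitely often.

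Start with $y_0=0$ and with slacks $s_1^0=\delta_0$ and $s_2^0=2\delta_0$. Suppose inductively that $s_i^k=\delta_k<s_j^k$, where $\{i,j\}=\{1,2\}$. Then $L_k=\{i\}$ and $A_k=-K\mathbf e_i$, where $\mathbf e_1,\dots,\mathbf e_4$ are the unit vectors, and the determinant test is passed. Define

$$\gamma_k=\frac{\delta_{k+1}-s_j^k}{\tau_k},\qquad v=\frac{\mathbf e_i+\gamma_k\mathbf e_j}{K}+\epsilon_k\mathbf e_3-z_k\mathbf e_4,$$

$$H_k^{-1}=vv^T+\mathbf e_j\mathbf e_j^T+\mathbf e_3\mathbf e_3^T+\mathbf e_4\mathbf e_4^T.$$

Then $H_k^{-1}A_k=-v$ and $H_k^{-1}\nabla F(x^k)=-z_k^2v+z_k\mathbf e_4$. The first system therefore has the solution $d^{k0}=-z_k\mathbf e_4$, $\lambda_i^k=-z_k^2$, and Step 2 produces the value $\rho_k$ above. The second system gives $d^{k1}=\rho_k^\xi(1+\rho_k)v$.

The unit step leads to the prescribed $z_{k+1}$, and to

$$y_{k+1}=y_k+\epsilon_k\tau_k,\qquad s_j^{k+1}=\delta_{k+1}<\delta_k+\tau_k=s_i^{k+1}.$$

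This point is feasible, and the objective decreases by $z_k^2\pi_k(1-\pi_k/2)\ge\alpha\sigma\rho_k^{1+\xi}$. So the unit step is accepted, and the induction continues with $i$ and $j$ interchanged. The iterates are bounded, and $y_k$ does not converge.

It remains to bound the matrices. Since $z_{k+1}/z_k=1-\pi_k\to1$, we have $\tau_{k-1}/\tau_k\to1$ and $\delta_{k-1}-\delta_{k+1}=O(\rho_k^{1+\xi})=o(\tau_k)$. Hence

$$\gamma_k=-\frac{\tau_{k-1}+\delta_{k-1}-\delta_{k+1}}{\tau_k}\to-1.$$

Thus $H_k^{-1}=M_kM_k^T$, where the matrices $M_k=(v,\mathbf e_j,\mathbf e_3,\mathbf e_4)$ are bounded and $|\det M_k|=1/K$. It follows that the $H_k$ are bounded and uniformly positive definite. □

## 5. Conclusion

In this work, we have determined when a Łojasiewicz inequality can replace second-order sufficiency for the SSLE-type algorithm of [5]. Under Assumptions 2.1 and 2.2, with a fixed metric or strict complementarity, the exponent $\theta$ guarantees strong convergence exactly when $\xi>2\theta-1$. Convexity does not move this threshold, and for every $\xi<1$ the failure occurs on a convex polynomial program.

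The matrices in Theorem 4.2 were chosen to cause failure. Whether a specific quasi-Newton update can behave in the same way when $\xi\ge1$ is left for further work.
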